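\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\worst}{\mathrm{worst}}
\title{The Best and Worst Priorities for Immediate Acceptance\\ in Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Immediate Acceptance (IA, or the Boston mechanism) has expected average rank asymptotic to $\log n$ when $n$ students truthfully report independent, uniformly random preferences over $n$ single-seat schools. This is true for all school priorities, provided they are fixed before preferences are drawn. We ask how much priorities matter when they can be chosen afterwards. We show that, in the same markets, the best priorities keep IA's expected average rank bounded by a constant, while the worst make it asymptotic to $\frac12(\log n)^2$. A single priority order shared by all schools suffices in both cases. Under Deferred Acceptance the worst priorities give average rank asymptotic to $n/2$, so the first-order equivalence of the two mechanisms fails when priorities may depend on preferences.
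\end{abstract}

\section{Introduction}

A school choice mechanism has two inputs: the students' preferences and the schools' priorities. The first belongs to families. The second is largely in the hands of the education authority, which decides which criteria count and how ties are broken. It is therefore worth knowing how much the authority can change the quality of placements through priorities alone.

Under Immediate Acceptance (IA), the answer appears to be very little. In round $k$ every unassigned student applies to her $k$-th choice, and a vacant school that receives an application must admit someone for good. Priorities only separate students who reach the same school in the same round. \citet{ortega2026a} confirms this impression in markets with $n$ students, $n$ single-seat schools and independent uniform preferences, truthfully reported. For every priority profile, IA's expected average rank is asymptotic to $\log n$, as is that of student-proposing Deferred Acceptance (DA). Both fall well short of the rank-minimizing matching, whose expected average rank is bounded \citep{nikzad2022}.

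In that theorem the priorities come first and the preferences second. We reverse the order. Given the realized preferences, how good can an outcome of IA be, and how bad? The first question asks whether the logarithmic loss is forced by IA's round structure or could be avoided by better tie-breaking. The second asks what IA guarantees when nothing is known about how priorities are related to preferences.

We answer both questions in the same random market. The best priorities remove the logarithm altogether, and the worst priorities square it, with leading coefficient exactly one half. Table~\ref{tab:summary} places these results next to those for DA.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Best priorities & Fixed priorities & Worst priorities\\
\midrule
IA & $\Theta(1)$ (Theorem~\ref{thm:best}) & $\log n$ (known) & $\frac12(\log n)^2$ (Theorem~\ref{thm:worst})\\[2pt]
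DA & $\Theta(1)$ (known) & $\log n$ (known) & $\frac12 n$ (Proposition~\ref{prop:DA})\\
\bottomrule
\end{tabular}
\caption{Asymptotic expected average rank in balanced one-to-one markets with independent uniform preferences and truthful reports.}
\label{tab:summary}
\end{table}

We first outline the arguments. The obstacle to a bounded average rank is the coupon collector of \citet{wilson1972} and \citet{knuth1976}. When $m$ schools are vacant, about $n/m$ applications are needed to find one, and these costs add up to $n\log n$. To get around it we use ties from the first round. Suppose that $a$ and $b$ have the same first choice, that $b$ wins it, and that $a$ ends at a school $t$ to which nobody else applies. We call this a \emph{switch}. If the tie is reversed, then $t$ becomes free for an unassigned student, and $b$ must search in her place. An authority that has read the lists can reverse the tie only when it knows that $b$'s search will be short. With a linear number of switches, a vacancy then costs of order $\sqrt{n/m}$ applications, and the total is linear in $n$.

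The difficulty is to get started, because switches must greatly outnumber vacancies. We achieve this by leaving first-round ties unresolved for as long as possible. After a large fixed number $K$ of rounds, about $n/(2K)$ schools are vacant, whereas the number of usable switches is at least of order $(n/K)\log K$. The factor $\log K$ is enough.

For the worst case, note that a slow run of IA requires nested sets of students who keep missing nested sets of schools. Counting such sets gives the upper bound $\frac12(\log n)^2$. To attain it, we start from the \emph{good} matching built above and use its leftover switches in the opposite way, releasing a chain of students in which every second one has an unusually long search.

Two extensions complete the picture. The worst priorities for DA give a linear average rank. Also, IA's expected average rank stays asymptotic to $\log n$ if priorities depend only on the top $o(\log n)$ entries of each list, so both of our extremes require looking deeper than that.

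\paragraph{Positioning in the Literature.}
The formal study of IA begins with \citet{abdulkadiroglu2003}. \citet{kojima2014} characterize the family of IA mechanisms, as priorities vary, through axioms that include \emph{favoring higher ranks}. Our theorems can be read as locating the best and worst matchings with that property. \citet{pritchard2023} compute the limiting share of students who obtain each fixed rank under a fixed priority order. \citet{ortega2026b} studies the range of IA's average rank over Nash equilibria, with priorities drawn independently of preferences. We keep reports truthful and vary the priorities instead.

Tie-breaking has mostly been studied for stable matchings, either by comparing lotteries \citep{ashlagi2020} or by improving on them in light of the reports \citep{erdil2008,aziz2026}. \citet{hulsbergen2016} shows by simulation that alternatives to IA and DA which rely less on the lottery can lower the average rank. The bounded average rank in \citet{nikzad2022} and \citet{ortega2023} is obtained by optimizing over all matchings, and the optimum need not be an outcome of IA. \citet{che2018} show that all Pareto-efficient mechanisms are payoff equivalent in large markets. In terms of ranks, this is a statement at scale $n$, which does not separate the IA entries of Table~\ref{tab:summary}.

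The work nearest to ours is \citet{ortega2026a}. Its proof treats each student's next application as a fresh random draw. This is no longer valid once priorities depend on the whole lists, and we show that the conclusion then fails in both directions. We borrow the one-application-at-a-time viewpoint from that paper and from \citet{mcvitie1971}. Postponing ties is in the spirit of the rank-maximal matching algorithm of \citet{irving2006}, and keeping flexible structures in reserve is the idea behind the absorbing method \citep{rodl2006}. Pairing a first-moment bound with a greedy construction is familiar from independent sets in random graphs \citep{grimmett1975}.

\section{Model and Main Results}
\label{sec:model}

There are $n$ students and $n$ schools with one seat each. Every student has a strict preference list of all schools, and $\rk_i(s)\in\{1,\dots,n\}$ is the position of school $s$ in the list of student $i$. The lists are independent, uniformly distributed and truthfully reported. A priority profile $\triangleright$ gives each school a strict order over students. It is \emph{common} if all schools use the same order.

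In round $k$ of IA, each unassigned student applies to the $k$-th school on her list. A vacant school with applicants admits the one with highest priority permanently, and all other applications are rejected. In DA, each school keeps the highest-priority student who has applied so far, and rejected students continue down their lists.

For $A\in\{\IA,\DA\}$, let $\overline{\rk}^A_n(\triangleright)$ be the average over students of the rank of the assigned school. We study the random variables
\[
\best_n^A=\min_{\triangleright}\overline{\rk}^A_n(\triangleright),
\qquad
\worst_n^A=\max_{\triangleright}\overline{\rk}^A_n(\triangleright),
\]
where the optimization is carried out separately for each realization of the lists. Logarithms are natural, and ``with high probability'' means with probability tending to one.

\begin{theorem}\label{thm:best}
There is an absolute constant $C$ such that
\[
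\Prb\bigl(\best_n^{\IA}>C\bigr)=o(1/n),
\qquad\text{and hence}\qquad
\limsup_{n\to\infty}\E\bigl[\best_n^{\IA}\bigr]\le C.
\]
Moreover, with probability $1-o(1/n)$, a randomized polynomial-time algorithm finds a common priority order under which IA has average rank at most $C$.
\end{theorem}

The constant produced by our proof is very large. The theorem settles the order of growth and gives no useful estimate at realistic market sizes. At the other extreme we obtain the exact leading term.

\begin{theorem}\label{thm:worst}
In probability and in expectation,
\[
\frac{\worst_n^{\IA}}{(\log n)^2}\longrightarrow\frac12 .
\]
The same holds if the maximum is taken over common priority orders only.
\end{theorem}

We prove the two theorems in turn. The second proof builds on the first.

\section{Proof of Theorem~\ref{thm:best}}
\label{sec:best}

\subsection{A sequential construction of IA outcomes}

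We build the matching first and read off the priorities at the end. A \emph{state} is a partial matching $\mu$ together with a \emph{pointer} $p_i\in\{1,\dots,n\}$ for each student, where $p_i=\rk_i(\mu_i)$ if $i$ is matched. Student $i$ \emph{has tried} the first $p_i$ schools on her list. The \emph{closing time} $f_s$ of a school is the pointer of its holder, or $\infty$ if it is vacant. The state is \emph{consistent} if
\[
f_s\le \rk_i(s)\quad\text{whenever $i$ has tried $s$.}
\]
We use two operations, both of which preserve consistency.

In an \emph{ordinary step}, an unmatched student raises her pointer by one, to $j$ say, and tries her $j$-th school $s$. If $f_s>j$, she takes $s$, and its previous holder, if any, becomes unmatched and keeps her pointer. Otherwise she is rejected. No closing time increases, and afterwards $f_s\le j$.

A \emph{switch} is a triple $(a,b,t)$ such that the distinct students $a$ and $b$ have the same first choice, $b$ holds it, and $a$ holds $t$. We call $t$ the switch's school and $b$ its \emph{spare student}. Suppose that the next school on the list of an unmatched student $x$ is $t$, at position $j$. Suppose also that every student other than $a$ who has tried $t$ ranks it at position $j$ or later. An \emph{exchange} gives $t$ to $x$, gives the common first choice to $a$, and leaves $b$ unmatched. The new pointers of $x,a,b$ are $j,1,1$. Only the closing time of $t$ changes, and the hypothesis on $t$ keeps the state consistent.

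\begin{lemma}\label{lem:state}
For every consistent state there is a common priority order under which IA gives each student $i$ a rank of at least $p_i$. If the state matches everyone, then ordering students by increasing pointer makes IA return $\mu$.
\end{lemma}

\begin{proof}
If some student is unmatched, then some school is vacant. Nobody has tried that school, so she can make an ordinary step. Ordinary steps only raise pointers, and so they lead to a consistent state that matches everyone. It remains to prove the second claim.

Suppose that after $k-1$ rounds IA has assigned exactly the students with $p_i<k$, each to $\mu_i$. In round $k$, a student with $p_i=k$ applies to $\mu_i$, which is vacant. A student with $p_i>k$ applies to a school $s$ with $f_s\le k$. Either $s$ is full, or its holder under $\mu$ applies in this round and has higher priority. The claim follows by induction.
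\end{proof}

For complete matchings, consistency is the property of favoring higher ranks in \citet{kojima2014}, and the second claim is the known link between that property and IA.

We also need two probabilistic facts. The first says that a coupon collector with limited time leaves many coupons uncollected.

\begin{lemma}\label{lem:survival}
Let $Z_0=N,Z_1,\dots,Z_L$ be nonnegative integers adapted to a filtration $(\mathcal F_k)$, with $Z_{k-1}-Z_k\in\{0,1\}$. Suppose that
\[
\Prb(Z_k<Z_{k-1}\mid\mathcal F_{k-1})\le q_kZ_{k-1},
\]
where $q_k\in[0,1)$ is $\mathcal F_{k-1}$-measurable and always $\prod_k(1-q_k)\ge\pi$ for a constant $\pi>0$. Then $\Prb(Z_L\le N\pi/2)\le e^{-N\pi/7}$.
\end{lemma}

\begin{proof}
Put $z_k=\frac{\pi}{2}\prod_{l\le k}(1-q_l)^{-1}\le\frac12$. By Bernoulli's inequality,
\[
\E\bigl[(1-z_k)^{Z_k}\mid\mathcal F_{k-1}\bigr]
\le(1-z_k)^{Z_{k-1}}\Bigl(1+\frac{q_kz_k}{1-z_k}\Bigr)^{Z_{k-1}}
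=(1-z_{k-1})^{Z_{k-1}}.
\]
Hence $\E[2^{-Z_L}]\le(1-\pi/2)^N\le e^{-N\pi/2}$. Now apply Markov's inequality, using $(1-\log2)/2>1/7$.
\end{proof}

The second fact describes a list that is known to miss certain schools. A list \emph{avoids} the sets $O_2,\dots,O_h$ if its $j$-th entry lies outside $O_j$ for $2\le j\le h$.

\begin{lemma}\label{lem:avoid}
Take a uniformly random list with a given first entry. Let $O_2\supseteq\dots\supseteq O_h$ be sets of schools that do not contain this entry, with $|O_j|\le n-j$. The list avoids them with probability
\[
\prod_{j=2}^h\Bigl(1-\frac{|O_j|}{n-j+1}\Bigr).
\]
Given avoidance and the entries before position $j\le h$, the $j$-th entry is uniform over the $n-j+1-|O_j|$ schools that are neither earlier entries nor in $O_j$. This remains true if we also condition on entry $h+1$ being a specified member of $O_h$.
\end{lemma}

\begin{proof}
By nestedness, all entries before position $j$ lie outside $O_j$. The number of permitted values for entry $j$ is therefore $n-j+1-|O_j|$, whatever the earlier entries are. No member of $O_h$ is used in the first $h$ positions.
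\end{proof}

In what follows we learn about the lists only through adaptive questions, each of which concerns a single list. Given the answers, the lists are therefore still independent, and each is uniform subject to the answers about it.

\subsection{Postponing first-round ties}
\label{sec:teams}

Fix a large integer $K$ and reveal all first choices. The students with a given first choice form a \emph{team}, and that school is reserved for one of them. Let $V$ be the set of schools that are nobody's first choice. These are the vacant schools at time $1$, when every student is \emph{alive}.

Draw independent times $\tau_{ik}$, uniform in $(k-1,k)$, for each student $i$ and each $2\le k\le K$. At time $\tau_{ik}$, if $i$ is alive, ask whether her $k$-th choice is currently vacant.
\begin{itemize}
\item If it is not, she stays alive and the identity of that school stays \emph{hidden}.
\item If it is, we reveal the school and she \emph{exits}. If she has a living teammate, she takes that school. Otherwise she takes her first choice and the school stays vacant.
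\end{itemize}
At time $K$, in each team with living members, the one with the smallest index takes the first choice. The other living members remain unmatched, with pointer $K$.

The resulting state is consistent, since a school tried at position $k$ is either somebody's first choice or was taken by time $k$. Finally, reveal all hidden entries at positions up to each student's pointer. The hidden entries of students who hold their first choice are not revealed.

Call a team an \emph{$r$-candidate} if exactly one member $b$ is alive at time $K$ and the team's last exit, by a student $a$, occurred during $(r-1,r)$. Then $a$ holds a school $t$ with $f_t=r$, and $(a,b,t)$ is a switch. The \emph{pool} consists of those switches of this form, for $2\le r\le K$, whose school has been tried only by its holder.

\begin{lemma}\label{lem:pool}
There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed $K$, the following hold with probability $1-e^{-\Omega(n)}$: $|V|\le0.4n$, at most $n/K$ schools are vacant, and the pool contains at least $c_0(n/K)\log K$ switches.
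\end{lemma}

\begin{proof}
Let $U(\tau)$ be the number of vacant schools at time $\tau$. At time $1$, and after every exit,
\begin{equation}\label{eq:teams}
U(\tau)=\sum_{\text{teams}}(\text{number of living members}-1)^+ .
\end{equation}
No currently vacant school occurs earlier in a living student's list. We may therefore generate the answers from independent uniform marks $\xi_{ik}\in[0,1]$, letting $i$ exit at the first $\tau_{ik}$ for which
\begin{equation}\label{eq:real}
\xi_{ik}\le U(\tau_{ik}-)/(n-k+1).
\end{equation}

\emph{The limiting trajectory.} Let $g(\theta)=\theta-1+e^{-\theta}$, which is $\E[(Y-1)^+]$ for $Y$ Poisson with mean $\theta$. Define a continuous function $\theta$ on $[1,\infty)$ by $\theta(1)=1$ and
\[
\theta'(\tau)=-\theta(k-1)\,u(\tau)\quad(k-1<\tau<k),
\qquad u(\tau)=g(\theta(\tau)).
\]
Write $\theta_k=\theta(k)$ and $u_k=u(k)$. Both functions are positive and decreasing, and
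\begin{equation}\label{eq:theta}
1-u_{k-1}\le\theta_k/\theta_{k-1}\le1-u_k\le e^{-u_k}.
\end{equation}
It follows that $\theta_k\to0$ and $\theta_k/\theta_{k-1}\to1$. Since $g(\theta)\sim\theta^2/2$ at zero, \eqref{eq:theta} then gives $\theta_k^{-2}-\theta_{k-1}^{-2}\to1$. Thus
\begin{equation}\label{eq:asymp}
\theta_k\sim k^{-1/2},\qquad u_k\sim\frac1{2k}.
\end{equation}

\emph{Comparison with independent exits.} In the \emph{ideal process}, student $i$ exits at the first $\tau_{ik}$ with $\xi_{ik}\le u(\tau_{ik})$. Ideal exit times are independent of each other and of the teams, and each exceeds $\tau$ with probability $\theta(\tau)$. Let $\widetilde U(\tau)$ be the right side of \eqref{eq:teams} in the ideal process.

Fix $\eta>0$ and cut $[1,K]$ into intervals of length $1/4$. Two events have probability $1-e^{-\Omega(n)}$. First, $|\widetilde U(\tau)/n-u(\tau)|\le\eta$ for all $\tau\in[1,K]$. This follows from the Poisson limit for team sizes, the bounded-differences inequality at finitely many times, and monotonicity. Second, for each of the intervals and every $z\ge0$, at most $(z/2+\eta)n$ pairs $(i,k)$ have $\tau_{ik}$ in the interval and $|\xi_{ik}-u(\tau_{ik})|\le z$. This follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

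Let $D(\tau)$ count the pairs with $\tau_{ik}\le\tau$ for which \eqref{eq:real} and the ideal condition disagree. Then $|U(\tau)-\widetilde U(\tau)|\le D(\tau)$. On the two events, for large $n$, a disagreement in the interval ending at $\tau$ requires $|\xi_{ik}-u(\tau_{ik})|\le D(\tau)/n+2\eta$. Hence
\[
D(\tau)\le D(\tau-\tfrac14)+\tfrac12D(\tau)+2\eta n,
\]
and so $D(K)\le4\cdot16^K\eta n$. At most this many students have different exit times in the two processes, and $\eta$ is arbitrary.

Consequently $U(k)/n$ is within any fixed tolerance of $u_k$, for all $k\le K$, with probability $1-e^{-\Omega(n)}$. Since $u_1=e^{-1}$, this and \eqref{eq:asymp} give the first two claims.

\emph{Counting switches.} Below, $c$ denotes positive constants that do not depend on $r$ or $K$. Consider the students who rank a given school first. In the ideal process, the numbers who exit during $(r-1,r)$, who exit during $(r,K)$, and who survive converge to independent Poisson variables with means $\theta_{r-1}-\theta_r$, $\theta_r-\theta_K$ and $\theta_K$. By bounded differences and the comparison above, the number of $r$-candidates divided by $n$ is therefore concentrated, in the same sense, at
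\[
\theta_K\bigl(e^{-\theta_r}-e^{-\theta_{r-1}}\bigr)
\ge e^{-1}\theta_K\theta_{r-1}u_r\ge cK^{-1/2}r^{-3/2}.
\]

Condition on the first choices, the times and the answers up to time $K$, and reveal the hidden entries within the pointers one by one. For $2\le k\le K$, exactly $U(k-1)$ students have pointer at least $k$. A hidden entry at a position $k<r$ cannot be the school of an $r$-candidate, which was vacant at that time. By Lemma~\ref{lem:avoid}, a hidden entry at a position $k\ge r$ equals any given school with conditional probability at most $1/(n-K-U(k-1))$. Lemma~\ref{lem:survival} therefore applies to the $r$-candidates whose school has not appeared, with
\[
\pi=\prod_{k=r}^K\Bigl(1-\frac1{n-K-U(k-1)}\Bigr)^{U(k-1)}.
\]
This product is concentrated at
\[
\exp\Bigl(-\sum_{k=r}^K\frac{u_{k-1}}{1-u_{k-1}}\Bigr)\ge c\,\frac{\theta_K}{\theta_r}\ge c\sqrt{r/K},
\]
where we used $\sum_ku_k^2<\infty$ and the bound $\sum_{k=r+1}^Ku_k\le\log(\theta_r/\theta_K)$ from \eqref{eq:theta}. So, with probability $1-e^{-\Omega(n)}$, at least $cn/(Kr)$ of the $r$-candidates enter the pool. Summing over $2\le r\le K$ proves the last claim.
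\end{proof}

From now on we assume the conclusions of Lemma~\ref{lem:pool}. For a spare student $b$ in the pool, let $V^b_j$ be the set of schools vacant at time $\tau_{bj}$, and put $V^b_j=\varnothing$ for $j>K$. All we know about her list is its first entry and that it avoids these sets.

Let $V\supseteq O_2\supseteq\dots\supseteq O_h$ with $K\le h\le n/10$. Then $n-j+1-|O_j\cup V_j^b|\ge n/2$. Applying Lemma~\ref{lem:avoid} to $(O_j\cup V^b_j)$ and to $(V^b_j)$ shows that her list avoids $(O_j)$ with conditional probability
\begin{equation}\label{eq:avoid}
\prod_{j=2}^h(1-z_j),
\qquad
z_j=\frac{|O_j\setminus V_j^b|}{n-j+1-|V_j^b|}\le\min\Bigl\{\frac12,\ \frac{2|O_j\setminus V_j^b|}{n}\Bigr\}.
\end{equation}
In particular, $1-z_j\ge\exp(-4|O_j\setminus V^b_j|/n)$.

\subsection{Filling the remaining schools}
\label{sec:fill}

Choose $K$ large enough for Lemma~\ref{lem:pool} and so that $e^{-52}c_0\log K\ge80$. For $1\le m\le n/K$, put $R_m=\lceil\sqrt{Kn/m}\,\rceil$. Then
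\begin{equation}\label{eq:R}
mR_m\le2n,\qquad\sum_{m\le n/K}(K+R_m)\le4n.
\end{equation}

We proceed in \emph{turns}, stopping when everyone is matched or after $\lfloor n/20\rfloor$ turns. In a turn with $m$ vacant schools, reveal the next entry of the unmatched student $x$ with the smallest index. If it is not the school of a pool switch, $x$ makes an ordinary step.

If it is the school of a pool switch $(a,b,t)$, remove that switch from the pool and \emph{test} it. Let $O_j=\{s:f_s>j\}\cup\{t\}$, and let $\ell$ be the first position $j\ge2$ at which $b$'s entry lies in $O_j$. The test passes if $K<\ell\le K+R_m$ and entry $\ell$ is a vacant school.
\begin{itemize}
\item If the test fails, $x$ makes an ordinary step.
\item If it passes, we carry out the exchange. Student $b$ then makes ordinary steps, is rejected at positions $2,\dots,\ell-1$, and takes the vacant school at position $\ell$. We reveal these entries and remove from the pool every switch whose school is among them.
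\end{itemize}

Between turns, unmatched students have pointer at least $K$, so only students with pointer above $K$ are ever displaced by an ordinary step. The lists of both kinds of student are known exactly up to their pointers. Pool switches stay intact, their schools have been tried only by their holders, and nothing new is learned about their spare students. In particular, every exchange is permitted.

By \eqref{eq:R}, pointers advance at most $5n$ times in total. For large $n$, no pointer exceeds $K+R_1+n/20\le n/10$.

\emph{The probability of passing.} Each passed test fills a vacancy, and closing times increase only in exchanges. For $j\le K$, the set $O_j\setminus V^b_j$ therefore contains only $t$ and schools of earlier exchanges, at most $n/K$ schools in all. For later positions,
\[
\sum_{j=K+1}^{K+R_m}|O_j|\le\sum_i(p_i-K)^++(m+1)R_m\le9n.
\]
By \eqref{eq:avoid}, for each $\ell\in(K,K+R_m]$, the list of $b$ avoids $O_2,\dots,O_{\ell-1}$ with probability at least $e^{-40}$. Given this, entry $\ell$ is vacant with probability at least $m/n$. These events are disjoint for different $\ell$, so the test passes with conditional probability at least
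\begin{equation}\label{eq:pass}
e^{-40}\,\frac{mR_m}{n}\ge e^{-40}\sqrt{Km/n}.
\end{equation}

\emph{The size of the pool.} A switch leaves the pool only when its school is one of the at most $5n$ entries over which a pointer advances. Each such entry equals a given pool school with conditional probability at most $2/n$. For an entry of $x$ this is immediate. For the entries of a student $b$ who has passed, condition on $\ell$ and on entry $\ell$, and use Lemma~\ref{lem:avoid}. Now apply Lemma~\ref{lem:survival} with $\pi=(1-2/n)^{5n}\ge e^{-11}$. With probability $1-e^{-\Omega(n)}$, the pool always contains at least $\delta n$ switches, where
\[
\delta=e^{-12}c_0\frac{\log K}{K}.
\]

\emph{The number of turns.} While the pool is this large, the next entry of $x$ is a pool school with probability at least $\delta$. By \eqref{eq:pass} and the choice of $K$, a turn with $m$ vacancies then fills one with conditional probability at least
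\[
\gamma_m=80\sqrt{m/(Kn)}.
\]
The number of turns taken while the pool is large is thus stochastically dominated by a sum $G$ of independent geometric variables with parameters $\gamma_m$, $m\le n/K$. We have
\[
\E[G]=\sum_m\gamma_m^{-1}\le\frac n{40},
\qquad
\E\bigl[(G-\E G)^4\bigr]=O\Bigl(\bigl(\textstyle\sum_m\gamma_m^{-2}\bigr)^2\Bigr)=O\bigl(n^2(\log n)^2\bigr).
\]
Markov's inequality gives $\Prb(G\ge\lfloor n/20\rfloor)=o(1/n)$.

With probability $1-o(1/n)$, the procedure therefore ends in a consistent state that matches everyone and has $\sum_ip_i\le(K+5)n$. It runs in polynomial time, because the times $\tau_{ik}$ matter only through their order. Lemma~\ref{lem:state} now proves Theorem~\ref{thm:best} with $C=K+5$. The bound on the expectation follows because no rank exceeds $n$.

\section{Proof of Theorem~\ref{thm:worst}}
\label{sec:worst}

\subsection{The upper bound}

In a run of IA, let $X_k$ be the set of unassigned students and $Y_k$ the set of vacant schools after round $k$. Let $U_k$ be their common size. The sum of the ranks is $n+\sum_{k=1}^nU_k$. Both sequences of sets decrease, and
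\begin{equation}\label{eq:miss}
\text{for every $k$, no student in $X_k$ has her $k$-th choice in $Y_k$.}
\end{equation}

Consider deterministic decreasing sequences $(X'_k)$ and $(Y'_k)$ with $|X'_k|=|Y'_k|=v_k$. If they satisfy \eqref{eq:miss} before position $k$, then no school of $Y'_k$ has yet occurred in the list of a student in $X'_k$. Each such student thus has her $k$-th choice in $Y'_k$ with conditional probability at least $v_k/n$, independently of the others. The sequences therefore satisfy \eqref{eq:miss} with probability at most
\begin{equation}\label{eq:missprob}
\exp\Bigl(-\frac1n\sum_kv_k^2\Bigr).
\end{equation}

To apply a union bound, we truncate and round the actual sets. Fix $\varepsilon>0$ and $m\le n$. Let $m_j=\lceil m(1+\varepsilon)^{-j}\rceil$ for $0\le j\le J$, where $J$ is the first index with $m_J=1$. Let $v_k$ be the largest $m_j$ not exceeding $\min\{U_k,m\}$, or zero if $U_k=0$. Then $v_k\ge\min\{U_k,m\}/(1+\varepsilon)$.

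Order the students, and separately the schools, from the last assigned to the first. Let $X'_k\subseteq X_k$ and $Y'_k\subseteq Y_k$ be the initial segments of size $v_k$. These sequences satisfy \eqref{eq:miss}. They are determined by two chains of sets of sizes $m_0,\dots,m_J$ and by the number of rounds spent at each size. The number of possibilities is at most
\[
\binom nm^24^{\sum_jm_j}(n+1)^{J+1}
\le\exp\Bigl(2m\log\frac nm+O_\varepsilon\bigl(m+\log(em)\log n\bigr)\Bigr).
\]
Combine this count with \eqref{eq:missprob}, allowing failure probability $n^{-3}$ for each $m$. With probability at least $1-n^{-2}$, simultaneously for all priorities and all $m\le n$,
\begin{equation}\label{eq:Phi}
\Phi(m):=\sum_{k=1}^n\min\{U_k,m\}^2
\le(1+\varepsilon)^2n\Bigl(2m\log\frac nm+O_\varepsilon\bigl(m+\log(em)\log n\bigr)\Bigr).
\end{equation}

The sum of the ranks can be recovered from $\Phi$. For every integer $u\ge0$,
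\[
\sum_{m\ge1}\frac{\min\{u,m\}^2}{m^2}\ge u+\frac{u^2}{u+1}\ge2u-1.
\]
Also, $\Phi(m)=\Phi(n)$ for $m>n$, and $\sum_{m\le n}\frac2m\log\frac nm=(\log n)^2+O(\log n)$. Hence \eqref{eq:Phi} gives
\[
2\sum_{k=1}^nU_k\le n+\sum_{m\le n}\frac{\Phi(m)}{m^2}+\frac{\Phi(n)}n
\le(1+\varepsilon)^2n(\log n)^2+O_\varepsilon(n\log n).
\]
Therefore, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:upper}
\worst^{\IA}_n\le\tfrac12(1+\varepsilon)^2(\log n)^2+O_\varepsilon(\log n).
\end{equation}
Since $\worst_n^{\IA}\le n$ always, the same bound holds in expectation.

\subsection{The lower bound}

Run the construction of Section~\ref{sec:best} and condition on everything it reveals. With high probability it ends in a consistent state that matches everyone, with $\sum_sf_s\le Cn$ and with at least $\delta n$ switches in the pool. The schools of these switches have been tried only by their holders, and \eqref{eq:avoid} still applies to their spare students. By Lemma~\ref{lem:state}, it suffices to turn this state into a consistent one with large pointers.

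We release a chain of spare students, each of whom takes the school of the next one's switch. It is rare for a student to be able to search for a long time, and it is rare for a school to be able to wait for a long time. Alternating long and short searches ensures that no switch needs both properties.

\emph{Parameters.} Fix $0<\varepsilon<\frac12$ and $0<\beta<1$. Let $\nu$ range from $\nu_0$, the least odd integer exceeding $n^\varepsilon$, to $\nu_1=\lfloor n^{1-\varepsilon}\rfloor$. Put $w_\nu=\lceil n/(\nu\log n)\rceil$ and
\[
(h_\nu,\rho_\nu)=
\begin{cases}
(2w_\nu,\ 1)&\text{if $\nu$ is odd},\\[2pt]
\bigl(\lceil2\beta\frac n\nu\log\frac n\nu\rceil,\ (\nu/n)^\beta\bigr)&\text{if $\nu$ is even}.
\end{cases}
\]
All estimates below are uniform in $\nu$. For large $n$ we have $2K<2w_\nu\le h_\nu=o(n)$, and $\sum_\nu w_\nu=O(n)$. Moreover,
\begin{equation}\label{eq:load}
\sum_{\lambda=\nu_0}^{\nu}\min\{h_\lambda,h_\nu\}\le n\log\frac1{\rho_\nu}+O(n).
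\end{equation}
Indeed, for odd $\nu$ the sum is at most $\nu h_\nu=O(n)$. For even $\nu$, the even indices contribute at most $\nu h_\nu/2$ and the odd indices contribute $O(n)$.

\emph{The chain.} To \emph{test a switch for index $\nu$}, consider the closing times as they would be after its spare student is released, and put $O_j=\{s:f_s>j\}$. The test passes if her list avoids $O_2,\dots,O_{h_\nu}$. Only the result of the test is revealed.

The first release is special. Student $a$ takes the common first choice, $b$ becomes unmatched, both have pointer $1$, and $t$ becomes vacant. This preserves consistency because nobody else has tried $t$. Remove switches from the pool one at a time and test them for index $\nu_0$, making at most $\sqrt n$ attempts. Release the first that passes and call its spare student $b_{\nu_0}$.

For $\nu_0\le\nu<\nu_1$, student $b_\nu$ moves down her list, and we reveal her entries one at a time. Since she passed her test, each ordinary step up to position $h_\nu$ is a rejection. Her \emph{window} is the set of positions in $(h_\nu-w_\nu,h_\nu]$. When an entry in her window is the school $t$ of a pool switch, remove that switch from the pool. If, in addition, no earlier member of the chain has tried $t$ at a position $\le h_\nu$, test the switch for index $\nu+1$. If it passes, carry out the exchange, which the condition on $t$ permits. Then $b_\nu$ holds $t$ and the released student is $b_{\nu+1}$. In all other cases $b_\nu$ makes an ordinary step.

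The chain \emph{breaks} if the first release fails or if some window ends without an exchange. We show that this is unlikely.

\emph{The probability of passing.} Let $j_0=n^{\varepsilon/2}$. At most $\nu_1$ closing times are ever changed, so $|O_j|\le Cn/j+\nu_1$. For $j_0<j\le h_\nu$, we thus have $|O_j|=o(n)$ and $V^b_j=\varnothing$. The corresponding factor in \eqref{eq:avoid} is $\exp(-(1+o(1))|O_j|/n)$. The product of the factors with $j\le j_0$ is bounded away from zero, because $\sum_{j\le j_0}|O_j|\le Cn+j_0\nu_1=O(n)$.

In a test for index $\nu$, one school is vacant, and the school of $b_\lambda$ closes by time $h_\lambda$ for each $\lambda<\nu$. By \eqref{eq:load},
\[
\sum_{j\le h_\nu}|O_j|\le\sum_s\min\{f_s,h_\nu\}\le n\log\frac1{\rho_\nu}+O(n).
\]
Every test for index $\nu$ therefore passes with conditional probability at least
\begin{equation}\label{eq:pass2}
\rho_\nu\,n^{-o(1)}.
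\end{equation}
As $\rho_{\nu_0}=1$, the first release succeeds with high probability. It leaves at least $\delta n/2$ switches in the pool.

\emph{The supply of schools.} Fix $\nu<\nu_1$. Call a revealed entry of $b_{\nu_0},\dots,b_\nu$ \emph{harmful} if it lies in that student's window or at a position $\le h_\nu$. Among the switches left after the first release, let $Z$ count those whose school has not yet appeared as a harmful entry.

By \eqref{eq:load} and $\sum_\lambda w_\lambda=O(n)$, there are at most $n\log(1/\rho_\nu)+O(n)$ harmful entries. By Lemma~\ref{lem:avoid}, an entry at a position above $j_0$ equals a given school with conditional probability at most $(1+o(1))/n$. For the other entries, of which there are at most $j_0\nu_1=o(n)$, this probability is at most $2/n$. Lemma~\ref{lem:survival} thus applies with $\pi=\rho_\nu n^{-o(1)}$. Except with probability $\exp(-n^{1-\beta-o(1)})$,
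\begin{equation}\label{eq:supply}
Z\ge\rho_\nu\,n^{1-o(1)}\quad\text{throughout the search of $b_\nu$.}
\end{equation}

\emph{The chain continues.} A switch counted by $Z$ is still in the pool, and it will be tested if $b_\nu$ meets its school in her window. She has not tried that school, and it closes by time $K$, whereas her window lies beyond $K$. By Lemma~\ref{lem:avoid}, each entry in her window is therefore such a school with conditional probability at least $Z/n$.

By \eqref{eq:pass2}, while \eqref{eq:supply} holds, each entry in her window leads to an exchange with conditional probability at least
\[
\rho_\nu\rho_{\nu+1}n^{-o(1)}\ge(\nu/n)^\beta n^{-o(1)}.
\]
The probability that \eqref{eq:supply} holds and the chain breaks at $\nu$ is then at most
\[
\exp\bigl(-w_\nu(\nu/n)^\beta n^{-o(1)}\bigr)\le\exp\bigl(-n^{\varepsilon(1-\beta)-o(1)}\bigr).
\]
A union bound over $\nu$ shows that the chain reaches $\nu_1$ with high probability.

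In the resulting consistent state, $b_\nu$ has pointer above $h_\nu-w_\nu$ for every $\nu<\nu_1$. Summing over even $\nu$ gives
\[
\frac1n\sum_ip_i\ge\beta\int_{n^\varepsilon}^{n^{1-\varepsilon}}\frac{\log(n/x)}x\,dx-O(1)
=\beta\Bigl(\frac12-\varepsilon\Bigr)(\log n)^2-O(1).
\]
By Lemma~\ref{lem:state}, some common priority order gives IA at least this average rank. Letting $\beta\to1$ and $\varepsilon\to0$, here and in \eqref{eq:upper}, proves Theorem~\ref{thm:worst}.

\section{Extensions}

\subsection{Deferred Acceptance}

The best case for DA is simple. Take a rank-minimizing matching and let every school give top priority to the student matched to it. No student then does worse under DA, so $\best^{\DA}_n$ equals the smallest average rank of any matching. Its expectation is bounded by \citet{nikzad2022}. The worst case, however, is far from that of IA.

\begin{proposition}\label{prop:DA}
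In probability and in expectation, $\worst_n^{\DA}/n\to\frac12$.
\end{proposition}

The reason is that DA stops only when the last school receives an application. Suitable priorities protect one school until the students have nearly reached it in their lists, which on average is halfway down. Appendix~\ref{app:DA} has the details.

\subsection{Priorities with limited information}

Priorities might respond to the top of each list only, for example by rewarding certain first or second choices. Such dependence has no first-order effect.

\begin{proposition}\label{prop:limited}
Let $\ell_n=o(\log n)$, and let $\triangleright_n$ be any function of the first $\ell_n$ entries of all lists and of randomness independent of the lists. Then
\[
\lim_{n\to\infty}\frac{\E\bigl[\overline{\rk}^{\IA}_n(\triangleright_n)\bigr]}{\log n}=1.
\]
\end{proposition}

After $\ell_n$ rounds the authority's information is used up, while $n^{1-o(1)}$ schools are still vacant. From then on the coupon-collector reasoning of \citet{ortega2026a} applies again. The proof is in Appendix~\ref{app:limited}.

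\section{Conclusion}

In balanced one-to-one markets with uniform preferences and truthful reports, IA's logarithmic average rank is not forced by its round structure. With high probability, the same rounds can produce a bounded average rank if ties are broken well. The round structure does limit the damage that priorities can cause, to about $\frac12(\log n)^2$, compared with about $n/2$ under DA.

These results describe which outcomes are attainable and say nothing about incentives. IA is manipulable, and priorities that respond to reports may create further opportunities to misreport. We also leave open whether $\best_n^{\IA}$ converges, and how close it comes to the average rank of the rank-minimizing matching.

\appendix

\section{Proof for Deferred Acceptance}
\label{app:DA}

By Hoeffding's inequality and a union bound, with high probability
\begin{equation}\label{eq:column}
\frac1n\sum_i\rk_i(s)=\frac n2+O\bigl(\sqrt{n\log n}\bigr)\qquad\text{for every school $s$.}
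\end{equation}
Run DA one application at a time, which does not change its outcome \citep{mcvitie1971}. The last application goes to a school that has received no other. Every student weakly prefers her assignment to that school, so \eqref{eq:column} gives the upper bound for all priorities.

For the lower bound, call a school \emph{suitable} if nobody ranks it first and somebody ranks it last. The expected share of suitable schools tends to $e^{-1}(1-e^{-1})$. By bounded differences, at least $n/5$ schools are suitable with high probability.

Fix a school $s$ and reveal its position in every list. Number the students so that $d_1\le\dots\le d_n$, where $d_j$ is the number of schools that student $j$ prefers to $s$. With high probability,
\begin{equation}\label{eq:d}
d_j\ge n^{1/4}\ \text{ for all }j>n^{1/3},
\qquad
d_j\ge j-n^{2/3}\ \text{ for all }j.
\end{equation}
The first bound follows from Markov's inequality and the second from the Dvoretzky--Kiefer--Wolfowitz inequality.

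Suppose that $s$ is suitable and that \eqref{eq:d} holds. We build a matching $\mu$ in which student $n$, who ranks $s$ last, gets $s$. For $j=1,\dots,n-1$, student $j$ reads her list upward from $s$, continuing from the bottom if she passes the top, and picks the first school not yet picked. She reads the other $n-1$ schools in a uniformly random order, independent of earlier picks, and $n-j$ of them are free. She therefore reads $n/(n-j+1)$ schools in expectation. By Markov's inequality, the total number of schools read is at most $n^{3/2}$ with high probability.

Student $j$ picks a school that she ranks below $s$ only if all $d_j$ schools above $s$ are taken, or equivalently if all free schools are below $s$. This has probability at most
\[
\min\Bigl\{\Bigl(\frac{j-1}{n-1}\Bigr)^{d_j},\ \Bigl(1-\frac{d_j}{n-1}\Bigr)^{n-j}\Bigr\}.
\]
The terms with $j\le n^{1/3}$ sum to $O(n^{-1/3})$, since $d_j\ge1$. Each term with $n^{1/3}<j\le n/2$ is at most $2^{-n^{1/4}}$. The remaining terms sum to at most
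\[
\sum_{1\le k<n/2}\Bigl(\frac{k+n^{2/3}}{n-1}\Bigr)^k,
\]
which tends to zero by dominated convergence.

Call a suitable school $s$ \emph{good} if at most $n^{3/2}$ schools are read and every student $j<n$ picks a school above $s$. We have shown that a given school is suitable but not good with probability $o(1)$. The expected number of such schools is $o(n)$, so a good school exists with high probability. By \eqref{eq:column}, its matching $\mu$ has average rank $n/2-o(n)$.

Let every school give top priority to its student under $\mu$, and let every school other than $s$ give second priority to student $n$. Under DA nobody is rejected by her school under $\mu$, so no student $j<n$ applies to $s$. Student $n$ therefore ends at $s$, having been rejected by every other school. A school can reject her only in favor of its student under $\mu$, whom it then keeps. Hence DA returns $\mu$.

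This proves convergence in probability. Convergence in expectation follows because $\worst^{\DA}_n/n\le1$. \qed

\section{Proof for priorities with limited information}
\label{app:limited}

Write $\ell=\ell_n$. Let $T$ be the sum of the ranks, which is also the number of applications, and let $U_k$ be the number of vacant schools after round $k$. Put $H_u=\sum_{v=1}^u1/v$, with $H_0=0$.

Condition on the first $\ell$ entries of all lists and on the priorities. The remaining entries are in uniformly random order. Reveal the applications after round $\ell$ one at a time, and let $Z$ be the current number of schools that have received no application. An application in round $k$ reaches such a school with conditional probability $Z/(n-k+1)$, as in Lemma~1 of \citet{ortega2026a}. While $Z\ge1$, it therefore lowers $H_Z$ by exactly $1/(n-k+1)$ in conditional expectation.

It follows that the expected number of applications made after round $\ell$ while $Z\ge1$ is at most $nH_n$. At most $\ell n$ applications come earlier, and at most $n$ come later. Thus
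\[
\E[T]\le n(H_n+\ell+1)=(1+o(1))\,n\log n.
\]

For the reverse inequality, let $L=\lfloor n/\log n\rfloor$. The same calculation for rounds $\ell+1,\dots,L$ gives
\[
\E[T]\ge(n-L)\bigl(\E[H_{U_\ell}]-\E[H_{U_L}]\bigr).
\]
Since $U_L\le T/L$, Jensen's inequality yields $\E[H_{U_L}]\le1+\log(1+\E[T]/L)=O(\log\log n)$.

Any school that is absent from the first $\ell$ positions of all lists is vacant after round $\ell$. Apply Lemma~\ref{lem:survival} to these $n\ell$ entries, with $\pi=(1-2/n)^{n\ell}=n^{-o(1)}$. It shows that $U_\ell\ge n^{1-o(1)}$ with high probability. Hence $\E[H_{U_\ell}]\ge(1-o(1))\log n$, and so $\E[T]\ge(1-o(1))\,n\log n$. \qed

\end{document}
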